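# Normalization in large asymmetric networks at weak noise: generic 1/f spectra in one dimension and a critical phase in two or more

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single normalization unit can hold a network with symmetric random synapses at the edge of stability, where correlations are scale free. Real synapses are not symmetric. We solve the noisy nonlinear model for asymmetric networks on a $d$-dimensional torus, built from arbitrary finite microcircuits and local Gaussian synapses whose parameters vary smoothly with position. We assume a rectified gain, coupling above threshold and weak total noise $T$. The limit of many neurons and short connection range is taken before the time average. For an open and dense set of such networks, the dimension alone fixes the scaling. With all-to-all coupling ($d=0$) the gain stops short of the edge and correlations are exponential. For $d=1$ the spectrum is $1/f$, up to a timescale that is exponentially long in $1/T$. For $d\ge2$ the gain reaches the edge and fluctuations decay as $t^{-(d-1)}$. If the leading modes oscillate, these laws hold around their frequencies.

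*Introduction –* Spontaneous brain activity stays correlated for far longer than the time constant of a neuron, and its spectrum often follows a power law [1, 2]. A noisy linear network with connectivity $M$ can behave in this way if the spectrum of $M$ touches the stability line, but that takes tuning [3]. McClain et al. [4] proposed leaving the tuning to normalization [5], in which one unit measures the total activity and scales down all recurrent synapses. For symmetric Gaussian $M$ they found that the gain reaches the edge at every coupling above a threshold, and that linearized fluctuations decay as $t^{-1/2}$. They left open what happens when $M$ is not symmetric.

This question decides whether the mechanism is free of tuning. Symmetry is itself a set of $N(N-1)/2$ constraints on $N$ neurons, and cortex is far from satisfying them. The measured reciprocity in mouse visual cortex is about $0.2$ [6].

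Three lines of work bear on it. The first studies linear asymmetric networks at a gain set by hand, computing their responses and spectra [7–9] and proving a universal decay of the impulse response at the edge [10].

The second studies spherical spin glasses, where a constraint on total activity plays the role of normalization [11]. Crisanti and Sompolinsky found that random asymmetry destroys the glass phase at every positive temperature [12]. Power laws do survive in non-reciprocal models built from identical copies of one symmetric matrix [13, 14], but this is again an exact constraint.

The third relies on heterogeneity. Gradients of connectivity separate timescales [15], prescribed eigenvalue densities give adjustable power laws [16], and mixtures of relaxation times are a classical source of $1/f$ noise [17]. In these accounts a power law requires a suitable distribution of rates to be supplied.

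We show that normalization, together with any generic smooth variation of the circuit in space, supplies that distribution. Such variation is a basic feature of cortex [18]. For large networks with short-range synapses, a rectified gain, coupling above threshold and weak noise $T$, we prove the following classification for an open and dense set of spatial profiles.

| Dimension | Gain | Fluctuations | Longest timescale |
|---|---|---|---|
| $d=0$ (all-to-all) | below the edge | exponential decay | $\propto 1/T$ |
| $d=1$ | exponentially close to the edge | $1/f$ spectrum | $e^{\mathrm{const}/T}$ |
| $d\ge2$ | on the edge | decay as $t^{-(d-1)}$ | infinite |

The first row is the counterpart of Ref. [12] for normalization and general microcircuits. The other two show how space removes that obstruction. The proof does not linearize the dynamics. Its main step is to show that, at long times, the non-normal network acts like a normal one whose eigenvalues lie on certain boundary curves, one for each position.

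*Setup –* We use the equations of Ref. [4] with a rectified gain $g$:

$$
\dot x=-x+gMx+\xi,\qquad \tau\dot a=-a+\sigma^2+a|x|^2,\qquad g=\max(1-a,0). \tag{1}
$$

Here $x\in\mathbb R^N$, $\tau>0$ and $0<\sigma^2<1$. The Gaussian white noise has covariance $(2T/N)\delta_{ij}\delta(t-t')$, which is the scaling simulated in Ref. [4]. Initially $a(0)>0$, and $x(0)$ is an independent centered Gaussian vector of covariance $q_0I/N$. The remark after Theorem 1 gives conditions under which the rectifier never acts.

The neurons form microcircuits of fixed size $p$, placed on a regular grid in the unit torus $\mathbb T^d$. A *profile* is a triple of smooth functions on $\mathbb T^d$:

- a real $p\times p$ matrix $A(r)$, the wiring inside a microcircuit;
- a synaptic variance $v(r)>0$;
- a reciprocity $\eta(r)\in(-1,1)$.

Two distinct neurons are partners if their positions are within distance $\ell$. Let $n$ be the number of partners of each neuron. For $d=0$ the torus is a point and all neurons are partners.

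The matrix $M$ is the block-diagonal matrix of the $A(r)$ plus a random matrix $J$. For partners, $J_{ij}=\sqrt{v(r_i)/n}\,Z_{ij}$, and all other entries vanish. The pairs $(Z_{ij},Z_{ji})$ are independent, and each consists of two jointly Gaussian standard variables with correlation $[\eta(r_i)+\eta(r_j)]/2$. We always take the limit

$$
N\to\infty,\qquad \ell\to0,\qquad n/\log N\to\infty \tag{2}
$$

first, and average over time afterwards.

To locate the stability edge, write $\operatorname{tr}=p^{-1}\operatorname{Tr}$, $\|R\|^2=\operatorname{tr}RR^*$ and $R_r(\zeta)=(\zeta-A(r))^{-1}$. Define

$$
f_r(\zeta)=\|R_r(\zeta)\|^2,\qquad \Psi_r(\zeta)=\zeta+\eta(r)v(r)\operatorname{tr}R_r(\zeta).
$$

The *edge curve* at $r$ is the image under $\Psi_r$ of the compact set $\{v f_r=1\}$. Let $\Lambda(r)$ be the largest real part on it, and let $\lambda=\max_r\Lambda(r)$. A *hot spot* is a pair $(r,y)$ such that $\lambda+iy$ lies on the edge curve at $r$. For $p=1$ the curve is the usual ellipse, $\Lambda=A+(1+\eta)\sqrt v$, and every hot spot has $y=0$.

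As in Ref. [4], the coupling is assumed to be above threshold, $(1-\sigma^2)\lambda>1$. Then

$$
q_c=1-\frac{\sigma^2}{1-1/\lambda}>0 .
$$

This is the total activity that holds the gain at the edge value $1/\lambda$.

*Results –* We first describe the edge and reduce Eq. (1) to a scalar equation. We then find the state that the gain selects, compute its correlations, and show that their form is generic. Throughout, $\epsilon$ denotes a small positive constant that may change from line to line.

**Lemma 1.** *The map $\Psi_r$ has an inverse branch $\zeta_r(z)=z+O(1/z)$, smooth in $r$ and holomorphic on a domain $\mathcal D=\{\operatorname{Re}z>\lambda-\epsilon\}\cup\{|z|>1/\epsilon\}$. Write $z=\mu+iy$ and*

$$
\Phi(r,z)=1-v(r)f_r(\zeta_r(z)).
$$

*Then $\Phi>0$ for $\mu\ge\lambda$, except at the hot spots. There $\Phi=0$ and $\partial_\mu\Phi>0$.*

*Proof.* On the closed set $\{vf_r\le1\}$, the resolvent identity and Cauchy–Schwarz give

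$$
|\Psi_r(\zeta)-\Psi_r(\zeta')|\ge(1-|\eta|)|\zeta-\zeta'|,\qquad |\Psi_r'|\ge1-|\eta| .
$$

So $\Psi_r$ is injective on this set and has closed image. The image of $\{vf_r<1\}$ is open, contains a neighborhood of infinity, and has its boundary on the edge curve. It therefore contains the half-plane $\mu>\lambda$.

The inverse is thus defined for $\mu\ge\lambda$. It is jointly continuous in $(r,z)$, because its graph is closed and $|\zeta_r(z)-z|\le\sqrt v$. The implicit function theorem and compactness extend it to $\mathcal D$. Finally, $\Phi$ is superharmonic in $z$ and positive for $\mu>\lambda$. Hopf's boundary lemma gives $\partial_\mu\Phi>0$ at each zero on the line $\mu=\lambda$. ∎

Near the hot spots, the edge curves therefore form a smooth graph $\mu=X(r,y)\le\lambda$. On it we set $B=1/(v\,\partial_\mu\Phi)>0$. We call a profile **nondegenerate** if the Hessian of $X$ in $(r,y)$ is negative definite at every hot spot. For $p=1$ this just says that the global maxima of $\Lambda$ are nondegenerate.

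Next define

$$
K_r(z,z')=\frac{F}{1-vF},\qquad F=\operatorname{tr}\big[R_r(\zeta_r(z))\,R_r(\zeta_r(z'))^{\mathsf T}\big].
$$

Kernels of this type appear in Refs. [7, 8, 10]. Since $A$ is real,

$$
2\operatorname{Re}(1-vF)=\Phi(r,z)+\Phi(r,z')+v\,\|R_r(\zeta_r(z))-R_r(\zeta_r(\bar z'))\|^2. \tag{3}
$$

Hence, for $\operatorname{Re}z,\operatorname{Re}z'\ge\lambda$, the denominator vanishes only when $z=\bar z'=\lambda+iy$ and $(r,y)$ is a hot spot.

**Lemma 2.** *In the limit (2), $N^{-1}\operatorname{Tr}e^{uM}e^{u'M^{\mathsf T}}$ converges in probability, locally uniformly, to $H(u,u')=\int H_r(u,u')\,dr$, where*

$$
H_r(u,u')=\oint\!\!\oint\frac{dz\,dz'}{(2\pi i)^2}\,e^{uz+u'z'}K_r(z,z') \tag{4}
$$

*and the contours are large circles. The variable $a$ converges in probability to a deterministic function, and for $t_1\ge t_2$ the overlap $x(t_1)\cdot x(t_2)$ converges in probability to*

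$$
\mathcal C(t_1,t_2)=\int_{[0,t_2]}e^{-(t_1+t_2-2t')}H\big(s(t_1)-s(t'),\,s(t_2)-s(t')\big)\,\rho(dt'). \tag{5}
$$

*Here $s(t)=\int_0^tg$, and $\rho$ is $2T\,dt'$ plus an atom of mass $q_0$ at $0$. With $q(t)=\mathcal C(t,t)$, the limiting $a$ is the unique solution of*

$$
\tau\,\frac{d}{dt}\log a=q-1+\frac{\sigma^2}{a}. \tag{6}
$$

*Proof.* A matrix with independent centered Gaussian entries has expected norm at most a constant times $\varsigma+\varsigma_*\sqrt{\log N}$ [19]. Here $\varsigma^2$ is the largest row or column sum of the variances, and $\varsigma_*^2$ is the largest variance. Apply this to the two triangular parts of $J$. By Gaussian concentration, the operator norm of $M$ is at most some constant $\kappa\ge1$ with probability tending to one. It therefore suffices to treat the moments $N^{-1}\operatorname{Tr}M^k(M^{\mathsf T})^{k'}$. Their variances are $O(1/N)$ by the Gaussian Poincaré inequality.

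We expand their means over closed walks, as is standard for band matrices [20]. By Wick's formula the random steps form pairs, each of weight $O(1/n)$. A walk with $j$ pairs visits at most $j+1$ microcircuits, and each new one can be chosen in $O(n)$ ways. So only walks that traverse a tree of microcircuits, once in each direction, survive. They stay within $O(\ell)$ of their root $r$, and the profile may be frozen there.

Let $\mathbf G,\mathbf G',\mathbf K$ be the resulting $p\times p$ root blocks of $(z-M)^{-1}$, of $(z'-M^{\mathsf T})^{-1}$ and of their product, as series in $1/z$ and $1/z'$. An initial random step is retraced either by $J$, with weight $\eta v$, or by $J^{\mathsf T}$, with weight $v$. Thus

$$
(z-A)\mathbf G=I+\eta v(\operatorname{tr}\mathbf G)\mathbf G,\qquad
(z-A)\mathbf K=\mathbf G'+\eta v(\operatorname{tr}\mathbf G)\mathbf K+v(\operatorname{tr}\mathbf K)\mathbf G'.
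$$

The first equation gives $\mathbf G=R_r(\zeta_r(z))$. The second gives $\mathbf K=(1+v\operatorname{tr}\mathbf K)\mathbf G\mathbf G'$, so $\operatorname{tr}\mathbf K=K_r$. This proves Eq. (4).

Since $0\le g\le1$, on bounded intervals $q$ is a bounded, Lipschitz, causal functional of $g$. Picard iteration gives a unique global solution of Eqs. (5) and (6). Let $\tilde x$ solve the first equation of (1) with this deterministic gain and the same noise and initial state. Given $M$, it is Gaussian. Its overlaps have means converging to (5) and variances $O(1/N)$.

On a bounded interval, the suprema of $|x|$ and $|\tilde x|$ are bounded in probability. On the event that they are bounded, Grönwall's inequality controls $|x-\tilde x|$ and the error in $a$ by a constant times $\int\big||\tilde x|^2-q\big|\,dt$. This tends to zero in probability. ∎

Write $H(u)=H(u,u)$ and $h(u)=e^{-2\lambda u}H(u)$. The function $h$ is the energy left by a random impulse when the gain is at the edge. The norm bound on $M$ gives $H(u)>0$ and

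$$
|H'(u)|\le2\kappa H(u),\qquad |H(u+\Delta,u)|\le e^{\kappa|\Delta|}H(u). \tag{7}
$$

For a normal matrix, $H(u)$ is a positive mixture of exponentials. Non-orthogonal eigenvectors spoil this in general. The next lemma recovers it up to an exponentially small error.

**Lemma 3.** *For every profile there is a neighborhood $\mathcal N$ of the hot spots such that, as $u\to\infty$,*

$$
e^{-2\lambda u}H\!\left(u+\tfrac\Delta2,u-\tfrac\Delta2\right)=\frac1\pi\int_{\mathcal N}B\,e^{-2u(\lambda-X)+iy\Delta}\,dr\,dy+O(e^{-\epsilon u}). \tag{8}
$$

*This holds uniformly for bounded $\Delta$, and may be differentiated once in $u$. In particular, $h$ is eventually decreasing and $\log h(u)=o(u)$.*

*Proof.* Fix any $\epsilon'>0$, and deform the circles in (4) to large rectangles whose right sides have real part $\lambda+\epsilon'$. This shows that $H_r$ and its derivatives are $O(e^{(\lambda+\epsilon')(u+u')})$ for $u,u'\ge0$. Consequently $K_r$ is the Laplace transform of $H_r$ for $\operatorname{Re}z,\operatorname{Re}z'>\lambda$.

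To make the inversion converge absolutely, subtract from $H_r$ its degree-one Taylor polynomial at $0$, first in $u$ and then in $u'$. Call the result $\tilde H_r$. The subtracted terms and their derivatives are $O(e^{(\lambda+2\epsilon')\max(u,u')})$, which is negligible in (8) because $\lambda>0$.

The transform $\tilde K_r$ is $K_r$ with the orders $z^{-1},z^{-2}$, and then $z'^{-1},z'^{-2}$, removed from its expansions at infinity. Each removed coefficient is holomorphic on $\mathcal D$ in the other variable, since $F$ is small when either variable is large. So, for real parts above $\lambda-\epsilon$, the function $\tilde K_r$ has the same poles and residues as $K_r$ and is $O(|zz'|^{-3})$ away from them. Laplace inversion gives

$$
\tilde H_r\!\left(u+\tfrac\Delta2,u-\tfrac\Delta2\right)=\int_{\mathbb R}\frac{dy}{\pi}\,e^{iy\Delta}\int_{\operatorname{Re}\mu=\lambda+1}\frac{d\mu}{2\pi i}\,e^{2\mu u}\tilde K_r(\mu+iy,\mu-iy).
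$$

Fix $(r,y)$ and consider the poles in the complex variable $\mu$. By (3) there are none with $\operatorname{Re}\mu\ge\lambda$, unless $(r,y)$ is a hot spot. In that case there is exactly one, at $\mu=\lambda$. For real $\mu$ the denominator equals $\Phi(r,\mu+iy)$, so this pole is simple by Lemma 1. For nearby $(r,y)$ it moves to the *real* point $X(r,y)$, with residue $B$.

The denominator tends to $1$ at infinity. By compactness we can therefore choose $\epsilon_1>0$ and an open $\mathcal N$ such that, on its closure, $X>\lambda-\epsilon_1/2$ and $X$ is the only pole with $\operatorname{Re}\mu\ge\lambda-\epsilon_1$. Outside $\mathcal N$ there is no pole with $\operatorname{Re}\mu\ge\lambda-\epsilon_2$, for some $\epsilon_2>0$. Shifting the contour to these two lines and integrating over $r$ proves (8). An extra factor $\mu$ is still integrable, which justifies the derivative.

The hot spots form a nonempty compact subset of $\mathbb T^d\times\mathbb R$, so this set has a boundary point. Hence $\{0<\lambda-X<\epsilon'\}$ has positive measure for every $\epsilon'>0$. At $\Delta=0$, both the integral in (8) and minus its derivative are thus positive and decay more slowly than any exponential. They dominate the errors. ∎

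A nondegenerate profile has finitely many hot spots $(r_j,y_j)$, symmetric under $y\to-y$. Near each one, put $Y=(r-r_j,y-y_j)\in\mathbb R^{d+1}$ and write $\lambda-X=Y\cdot Q_jY+O(|Y|^3)$. Let $B_j$ be the value of $B$ there, and set

$$
\beta_j=\frac{B_j\,(\pi/2)^{(d+1)/2}}{\pi\sqrt{\det Q_j}},\qquad \beta=\sum_j\beta_j,\qquad \psi(\Delta)=\sum_j\frac{\beta_j}{\beta}\cos y_j\Delta .
$$

Laplace's method applied to (8) gives, locally uniformly in $\Delta$,

$$
h(u)=\beta\,u^{-(d+1)/2}\big[1+O(u^{-1/2})\big],\qquad \frac{H(u+\Delta,u)}{H(u)}\to e^{\lambda\Delta}\psi(\Delta). \tag{9}
$$

For $d=0$ this is the $u^{-1/2}$ law of Refs. [7, 10].

We can now construct the steady state. At a constant gain $g\le1/\lambda$, with gap $\delta=1/g-\lambda$, the noise sustains the correlation

$$
C_g(t)=2T\int_0^\infty e^{-2u-t}H(gu+gt,gu)\,du,\qquad C_g(0)=\frac{2T}{g}\int_0^\infty e^{-2\delta u}h(u)\,du. \tag{10}
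$$

Equation (6) requires the total activity to be $1-\sigma^2/(1-g)$. Let

$$
m(g)=1-\frac{\sigma^2}{1-g}-C_g(0)
$$

be the part that the noise does not supply. There are two cases.

- If $\int h<\infty$, put $T_c=q_c/(2\lambda\int h)$. For $T<T_c$ we take $g_*=1/\lambda$, so that $m(g_*)=q_c(1-T/T_c)>0$.
- If $\int h=\infty$, then $m(g)\to-\infty$ at the edge. For small $T$ we have $m(1/(2\lambda))>0$, and we take a root $g_*\in(1/(2\lambda),1/\lambda)$ of $m$.

From now on $m$ and $\delta$ are evaluated at $g_*$, and $C=C_{g_*}$. In both cases $m\ge0$ and $m\delta=0$. Brackets denote the time average $\lim_{\Theta\to\infty}\Theta^{-1}\int_0^\Theta dt$.

**Theorem 1 (the gain selects this state).** *For every profile above threshold there is $T_0>0$, depending only on the profile and on $\sigma$, with the following property. For $0<T<T_0$ and all $\tau>0$, $a(0)>0$ and $q_0\ge0$, the limiting dynamics (5)–(6) satisfies $\langle(g-g_*)^2\rangle=0$. If the profile is nondegenerate, then for every $\Delta\ge0$*

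$$
\langle\mathcal C(t+\Delta,t)\rangle=m\,\psi(\Delta/\lambda)+C(\Delta). \tag{11}
$$

The first term is a persistent pattern, the analogue of the active fixed point of Ref. [4]. The second describes the fluctuations around it.

*Proof.* The argument is a time-averaged relative of the entropy functionals used for age-structured populations [21].

*Step 1: the solution is bounded.* Assume $2T<1-\sigma^2$. We have $a\ge\min(a(0),\sigma^2)$, and (7) gives

$$
\dot q\le2(\kappa g-1)q+2T. \tag{12}
$$

Let $V=q+\tau[(\log a)_++2\kappa(\log a)_-]$, where the subscripts denote the positive and negative parts. Where $a<1$, the difference $V-q$ is bounded and $\dot V\le-2q+2T+2\kappa$. Almost everywhere on $\{a\ge1\}$ we have $\dot V\le-q-(1-\sigma^2-2T)<0$. So $V$ decreases whenever it is large, and $q$ and $\log a$ are bounded.

Put $\gamma=g/g_*$ and $w=1-\gamma$. In Steps 2 and 3, averages are taken along an arbitrary sequence $\Theta\to\infty$ for which the finitely many averages involved converge.

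*Step 2: an inequality for the network.* We claim that

$$
\langle w\,(q-C(0))\rangle\le c\,T\langle w^2\rangle, \tag{13}
$$

where $c$ depends only on the profile.

By Lemma 3 there is a positive nonincreasing $C^1$ function $h_1$ that equals $h$ for large $u$. Write $H(u)=H_1(u)+H_2(u)$ with $H_1=e^{2\lambda u}h_1$. Then $H_2$ has compact support and a Lipschitz constant $L$. Split $q=q_1+q_2$ and $C(0)=\bar q_1+\bar q_2$ accordingly. Both $q_1$ and $q_2$ are bounded.

The Lipschitz bound gives

$$
|q_2(t)-\bar q_2|\le TL\int_0^te^{-2u}|w(t-u)|\,du+o(1).
$$

By Young's inequality, $\langle w(q_2-\bar q_2)\rangle\le\frac12TL\langle w^2\rangle$.

For $q_1$, let $k(u)=e^{-2u}H_1(g_*u)$. This function is nonincreasing and integrable, and $\bar q_1=2T\int k$. With $u=[s(t)-s(t')]/g_*$, differentiation gives

$$
\dot q_1=-2wq_1+2Tk(0)+\gamma(t)\int_{[0,t]}e^{2u-2(t-t')}k'(u)\,\rho(dt').
$$

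Let $I_u=\{t'\ge0:s(t')+g_*u\le s(\Theta)\}$. For $t'\in I_u$, let $\theta_u(t')$ be the least time that $s$ needs, starting from $t'$, to advance by $g_*u$. Average the last equation, drop the nonpositive contribution of the atom, and change variables from $t$ to $u$, using $du=\gamma\,dt$. Fatou's lemma yields

$$
\langle wq_1\rangle\le Tk(0)-T\int_0^\infty|k'(u)|\,E(u)\,du,\qquad E(u)=\liminf\frac1\Theta\int_{I_u}e^{2u-2\theta_u(t')}dt'. \tag{14}
$$

We bound $E$ from below with three facts:

$$
e^b\ge\gamma(2-\gamma+b)\ \ (b\in\mathbb R),\qquad \int_{I_u}\gamma\,\theta_u\,dt'\le u\Theta,\qquad \int_{[0,\Theta]\setminus I_u}\gamma\,dt'\le u .
$$

The first is trivial for $\gamma=0$, and otherwise follows from $e^b\ge\gamma(1+b-\log\gamma)$ and $\log\gamma\le\gamma-1$. The second follows from Fubini's theorem, because for each $t$ the times $t'$ with $t'\le t<t'+\theta_u(t')$ have $\gamma\,dt'$-measure at most $u$. The third is immediate from the definition of $I_u$. Together they give

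$$
E(u)\ge\langle2\gamma-\gamma^2\rangle+2u\langle\gamma\rangle-2u=1-\langle w^2\rangle-2u\langle w\rangle .
$$

Insert this in (14), and use $\int|k'|=k(0)$ and $\int u|k'|=\int k$. The result is $\langle w(q_1-\bar q_1)\rangle\le Tk(0)\langle w^2\rangle$. This proves (13) with $c=h_1(0)+L/2$.

*Step 3: the opposite inequality for the gain.* The quantity $w$ is a continuous function of $\log a$. Its product with the left side of (6) is therefore the derivative of a bounded function, and averages to zero. With $a_*=1-g_*$ we obtain

$$
\langle w(q-C(0))\rangle=m\langle w\rangle+\sigma^2\Big\langle w\Big(\frac1{a_*}-\frac1a\Big)\Big\rangle .
$$

Since $w=(\min(a,1)-a_*)/g_*$, the last average is at least $g_*\langle w^2\rangle$.

Also $m\langle w\rangle\ge0$. Indeed, if $m>0$ then $g_*=1/\lambda$. The noise received during $[0,1]$ contributes at least a constant times $e^{2\lambda s(t)-2t}h(s(t))$ to $q(t)$. As $q$ is bounded and $\log h(u)=o(u)$, this forces $\langle g\rangle\le1/\lambda$.

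Comparing with (13) gives $\sigma^2g_*\langle w^2\rangle\le cT\langle w^2\rangle$. Hence $\langle w^2\rangle=0$ when $T<\sigma^2/(2\lambda c)$. The sequence of times was arbitrary, so the full average vanishes.

*Step 4: the correlation.* Averaging (6) now gives $\langle q\rangle=1-\sigma^2/a_*=m+C(0)$. Fix $U>0$. Outside a set of times of density zero, $\int_{t-U}^{t+\Delta}|w|\to0$. Split the integral (5) for $\mathcal C(t+\Delta,t)$ at $t'=t-U$.

The average of the recent part is the first integral in (10), truncated at $u=U$. It tends to $C(\Delta)$ as $U\to\infty$, by (7). In particular, the average of the old part of $q$ tends to $m$.

The old part of $\mathcal C(t+\Delta,t)$ equals the old part of $q(t)$ times a weighted mean of $e^{-\Delta}H(u+\Delta',u)/H(u)$. Outside the exceptional times, $u\ge g_*U/2$ and $\Delta'\to g_*\Delta$. By (9), this mean tends to $e^{-g_*\delta\Delta}\psi(g_*\Delta)$ as $U\to\infty$. Since $m\delta=0$, Eq. (11) follows. ∎

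*Remark.* Suppose that $a(0)<1$ and $\max(q_0,2T)<1-\sigma^2$. Then for small enough $\tau$ the rectifier never acts in the limiting dynamics, and our results hold for the unmodified equations of Ref. [4].

To see this, put $a_1=1-1/(2\kappa)$. Choose $\epsilon$ so that $\hat q=1-\sigma^2-\epsilon$ exceeds $q_0$, $2T$ and $1-\sigma^2/a_1$. If $q+\epsilon(a_1-a)_+$ reached $1-\sigma^2$, we would have $\hat q\le q<1$ at the first such time. For $a\ge a_1$, Eq. (12) gives $\dot q<0$. For $a\le a_1$ we have $\tau\dot a\ge\sigma^2-a_1(1-\hat q)>0$, which dominates when $\tau$ is small. The sum would be decreasing in both cases, a contradiction. Thus $q<1-\sigma^2$ at all times, and by (6) $a$ cannot reach $1$.

We come to the main result. Let $S(\omega)$ be the power spectrum of the fluctuations, so that $C(t)=\int e^{i\omega t}S(\omega)\,d\omega/2\pi$. Each hot spot has a frequency $\omega_j$ and, when $\delta>0$, a timescale $t_j$:

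$$
\omega_j=g_*y_j,\qquad t_j=\frac1{g_*c_j\sqrt\delta},\qquad c_j=\sqrt{(Q_j^{-1})_{yy}} .
$$

**Theorem 2 (dimension fixes the scaling).** *Fix $\sigma$ and a nondegenerate profile above threshold, and let $T>0$ be sufficiently small. The state of Theorem 1 is as follows. The constants $b_j>0$ and those in the error terms do not depend on $T$.*

*(i) If $d=0$, then $\delta>0$, $m=0$, and $C$ decays exponentially. As $T\to0$, we have $t_j\sim b_j/T$ and, uniformly in $t\ge0$,*

$$
C(t)=q_c\sum_j\frac{\beta_j}\beta\cos(\omega_jt)\,e^{-t/t_j}+o(1).
$$

*(ii) If $d=1$, then $\delta>0$, $m=0$, and*

$$
\log t_j=\frac{q_c}{4\lambda\beta\,T}+O(1).
$$

*Put $\Omega_j=\sqrt{t_j^{-2}+(\omega-\omega_j)^2}$, and let $\mathrm K_0$ be the modified Bessel function. For all $\omega$ and all $t\ge1$,*

$$
S(\omega)=\frac{4\pi T}{g_*}\sum_j\Big[\frac{\beta_j}{\Omega_j}+O\big(\log(2+\Omega_j^{-1})\big)\Big],
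$$

$$
C(t)=\frac{4T}{g_*}\sum_j\beta_j\cos(\omega_jt)\,\mathrm K_0(t/t_j)+O(T/t).
$$

*In particular, $S\propto1/|\omega-\omega_j|$ in the band $t_j^{-1}\ll|\omega-\omega_j|\ll1$.*

*(iii) If $d\ge2$, then $g_*=1/\lambda$ and $m=q_c(1-T/T_c)>0$. For $t\ge1$,*

$$
C(t)=\frac{T}{t^{\,d-1}}\sum_jb_j\cos(\omega_jt)+O(T\,t^{-d}).
$$

*Proof.* By (9), $h$ is integrable exactly when $d\ge2$. This decides which steady state occurs. For $d\le1$, the equation $m=0$ forces $\delta\to0$ as $T\to0$. By (9) and (10), it reads

$$
q_c+O(\delta)=\frac{2T\beta}{g_*}\times\begin{cases}\sqrt{\pi/(2\delta)}\,\big(1+o(1)\big),&d=0,\\[2pt] \log(1/\delta)+O(1),&d=1.\end{cases} \tag{15}
$$

This gives the stated $t_j$. When $\delta>0$, exponential decay follows from (10) and the growth bound at the start of the proof of Lemma 3.

Let $\mu=\lambda+\delta$ and $W(r,y)=K_r(\mu+iy,\mu-iy)=(1-\Phi)/(v\Phi)$. Fourier inversion turns (10) into

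$$
S(\omega)=\frac{2T}{g_*^2}\int W(r,\omega/g_*)\,dr,\qquad C(t)=\frac{T}{\pi g_*}\iint e^{ig_*yt}\,W\,dr\,dy. \tag{16}
$$

For $d\ge2$ this extends to $\delta=0$ by dominated convergence.

Near hot spot $j$, the function $W$ is a smooth function of $(Y,\delta)$, equal to $B_j$ at the origin, divided by $\delta+\lambda-X$. Compare it with

$$
P_j(Y)=\frac{B_j}{\delta+Y\cdot Q_jY}.
$$

Let $\chi_j$ be smooth cutoffs with small disjoint supports, equal to one near the hot spots. Taylor expansion gives, for every multi-index $\alpha$,

$$
\big|\partial_Y^\alpha[\chi_j(W-P_j)]\big|\le \mathrm{const}_\alpha\,(\delta+|Y|^2)^{-(1+|\alpha|)/2}. \tag{17}
$$

Cut this difference into smooth dyadic pieces supported on $|Y|\asymp\varrho$. Integrating by parts in $y$ bounds the Fourier integral of each piece by $O(\varrho^d\min\{1,(\varrho t)^{-d-1}\})$. For $d\ge1$ these bounds sum to $O(t^{-d})$. For $d=0$ we use instead the $L^1$ bound $O(\log(1/\delta))$.

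The remaining terms are $(1-\sum_j\chi_j)W$ on $\mathbb T^d\times\mathbb R$ and $(1-\chi_j)P_j$ on $\mathbb R^{d+1}$. Their $y$-derivatives of order $d$ are integrable uniformly in $\delta$, so they contribute $O(t^{-d})$.

Let $\mathcal G_\delta(\varrho)$ be the Green function of $-\nabla^2+\delta$ on $\mathbb R^{d+1}$ at distance $\varrho$. Transforming $P_j$ by a linear change of variables, we find

$$
C(t)=\frac{T}{g_*}(8\pi)^{(d+1)/2}\sum_j\beta_j\cos(\omega_jt)\,\mathcal G_\delta(c_jg_*t)+\text{error}.
$$

The error is $O(Tt^{-d})$ for $d\ge1$, and $O(T\log(1/\delta))=o(1)$ for $d=0$. In the three cases of the theorem, the Green function equals

$$
\frac{e^{-\sqrt\delta\varrho}}{2\sqrt\delta},\qquad \frac{\mathrm K_0(\sqrt\delta\varrho)}{2\pi},\qquad \frac{\mathrm{const}}{\varrho^{\,d-1}} .
$$

Together with (15), this proves the three formulas for $C$.

Finally, for $d=1$, direct integration at $y=\omega/g_*$ gives $\int_{\mathbb R}P_j\,dr=2\pi g_*\beta_j/\Omega_j$. Integrating (17) over $r$ gives the logarithmic error, and the remaining terms are bounded. Equation (16) then yields the formula for $S$. ∎

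It remains to check that nondegeneracy is not tuning in another form. Being above threshold plays no role here.

**Theorem 3 (no tuning).** *For every $d\ge0$ and $p\ge1$, the nondegenerate profiles are open and dense in the $C^\infty$ topology.*

*Proof.* Near a hot spot, the graph $X$ persists under perturbation and varies continuously in $C^2$, by Lemma 1 and the implicit function theorem. By compactness, hot spots of converging profiles can then accumulate only at hot spots of the limit. This proves openness.

For density, call a value $(A,v,\eta)$ *good* if $\{vf=1\}$ is a regular curve on which $\operatorname{Re}\Psi$ has only nondegenerate critical points. We first show that almost every value is good.

Write $\zeta=\zeta_1+i\zeta_2$ and $\nu=\zeta_2^2$. Then $f=P/D$, where $D=|\det(\zeta-A)|^2$ and $P$ are polynomials in $(A,\zeta_1,\nu)$. They are monic in $\nu$, of degrees $p$ and $p-1$. So $D^2\partial_\nu f$ is a polynomial in $\nu$ with leading coefficient $-1$. For $p=1$ it has no zeros. For $p\ge2$ its discriminant is not identically zero. Indeed, for diagonal $A$,

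$$
-p\,\partial_\nu f=\sum_i(\nu+e_i)^{-2},\qquad e_i=(\zeta_1-A_{ii})^2 .
$$

The derivative of this sum in $e_1$ never vanishes. By Sard's theorem, its zeros in $\nu$ are simple for almost all complex $(e_i)$.

Hence, for almost every $A$, only finitely many nonreal $\zeta$ satisfy $\partial_{\zeta_2}f=\partial_{\zeta_2}^2f=0$. The same holds on the real axis, where $\partial_{\zeta_2}^2f$ is a rational function asymptotic to $-2\zeta_1^{-4}$. For almost every $v$, the curve $\{vf=1\}$ is regular and avoids these points. On it, $\zeta_1$ has only nondegenerate critical points.

Now write $\operatorname{Re}\Psi=\zeta_1+\eta\phi$, with $\phi=v\operatorname{Re}\operatorname{tr}R$, and let primes denote derivatives along the curve. At a degenerate critical point with $\phi'\ne0$, the number $\eta$ is a critical value of $-\zeta_1'/\phi'$. Such values have measure zero. A critical point with $\phi'=0$ is one of the finitely many points where $\zeta_1'=0$. There $\zeta_1''\ne0$, so it is degenerate for at most one $\eta$. Thus almost every value is good, which settles $d=0$.

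For $d\ge1$, Fubini's theorem gives an arbitrarily small constant shift of a given profile that makes it good at almost every $r$. Adding a scalar function $\chi(r)I$ to $A(r)$ preserves goodness and adds $\chi$ to $\Lambda$ and to $X$. We make three arbitrarily small changes of this kind.

First, make the maximum point $r_0$ of $\Lambda$ unique. On a small ball around $r_0$ we then have $\Lambda(r)=\max_yX(r,y)$, with $y$ ranging over a fixed compact set. So $\Lambda$ is semiconvex there.

Second, apply Jensen's lemma [22, Lemma A.3 and its proof]. It concerns a semiconvex function on a closed ball whose unique maximum is interior. It says that the points at which this function plus some linear function of slope at most $\epsilon$ attains its maximum form a set of positive measure. We can therefore add a small linear function, cut off outside the ball, so that $\Lambda$ has a global maximum at a good point $r_1$.

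Third, add a small $\chi\le0$ that vanishes only at $r_1$ and has a negative definite Hessian there. All hot spots now lie over $r_1$. Before this last change, the Hessian of $X$ at each of them was nonpositive, and it was negative in the $y$ direction by goodness. After the change it is negative definite. ∎

*Discussion –* The simplest case shows why dimension matters. For $p=1$ and $A=\eta=0$, Eq. (16) becomes

$$
S(\omega)=\int\frac{2T\,dr}{\omega^2+1-g_*^2v(r)} .
$$

At the edge, the denominator vanishes quadratically in frequency and in position. The total power is thus an inverse-square integral in $d+1$ dimensions. Normalization keeps that power finite, so the gain can reach the edge only if $d+1>2$. The same counting governs the classical and quantum spherical models [23], with momentum in the place of position. For the symmetric Gaussian ensemble $h(u)\propto u^{-3/2}$ is already integrable, which is why Ref. [4] did not need space.

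Within the class solved here, a sheet is special. Dimension two is the only one in which a generic profile has both a critical phase and fluctuations whose correlation is not absolutely integrable. A ring has no critical phase, but the number of decades in its $1/f$ band grows as $1/T$. The exponents are the same for every microcircuit and every reciprocity in $(-1,1)$, although the constants need not be uniform as $\eta\to1$.

The results concern weak noise, a domain without boundary, and the limit (2) taken before the time average. At fixed $N$ and $\ell$ we expect the power laws to be cut off. A harmonic approximation at a hot spot suggests a cutoff time of order $\ell^{-1/2}$, which we have not proved.

The mechanism also makes two predictions. The slowest fluctuations come from the neighborhood of the most excitable locations, since these dominate Eq. (16). And they require a normalization pool that spans the spatial variation, because an isolated uniform patch with its own pool falls under case (i) and has exponential correlations.

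**References**

[1] B. J. He, Trends Cogn. Sci. **18**, 480 (2014).

[2] L. Meshulam, J. L. Gauthier, C. D. Brody, D. W. Tank and W. Bialek, Phys. Rev. Lett. **123**, 178103 (2019).

[3] X. Chen and W. Bialek, Phys. Rev. E **110**, 034407 (2024).

[4] K. McClain, S. Rawat, M. Morrell, S. Martiniani, D. J. Heeger and F. Morone, *A minimal mechanism to generate long timescales without fine tuning*, arXiv:2608.21586.

[5] M. Carandini and D. J. Heeger, Nat. Rev. Neurosci. **13**, 51 (2012).

[6] M. Zenari, L. Taffarello, L. Mazzucato, A. Maritan and S. Suweis, arXiv:2603.04149.

[7] J. T. Chalker and B. Mehlig, Phys. Rev. Lett. **81**, 3367 (1998); B. Mehlig and J. T. Chalker, arXiv:cond-mat/9906279.

[8] Y. Ahmadian, F. Fumarola and K. D. Miller, Phys. Rev. E **91**, 012820 (2015).

[9] D. Martí, N. Brunel and S. Ostojic, Phys. Rev. E **97**, 062314 (2018).

[10] L. Erdős, T. Krüger and D. Renfrew, arXiv:1708.01546 and arXiv:1908.05178.

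[11] L. F. Cugliandolo and D. S. Dean, J. Phys. A **28**, 4213 (1995); G. Ben Arous, A. Dembo and A. Guionnet, Probab. Theory Relat. Fields **120**, 1 (2001).

[12] A. Crisanti and H. Sompolinsky, Phys. Rev. A **36**, 4922 (1987).

[13] G. Garcia Lorenzana et al., arXiv:2408.17360; A. Auffinger and R. Biswas, arXiv:2610.38230.

[14] K. Grammenos and D. T. Hristopulos, arXiv:2611.16427.

[15] R. Chaudhuri, A. Bernacchia and X.-J. Wang, eLife **3**, e01239 (2014).

[16] L. Tiberi, D. Dahmen and M. Helias, arXiv:2303.02476. The $d$ in their $t^{-(d-1)}$ law is a prescribed exponent of the eigenvalue density, not the dimension of space.

[17] P. Dutta and P. M. Horn, Rev. Mod. Phys. **53**, 497 (1981).

[18] X.-J. Wang, Nat. Rev. Neurosci. **21**, 169 (2020).

[19] A. S. Bandeira and R. van Handel, Ann. Probab. **44**, 2479 (2016).

[20] D. Shlyakhtenko, Int. Math. Res. Not. **1996**, 1013.

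[21] P. Magal, C. C. McCluskey and G. F. Webb, Appl. Anal. **89**, 1109 (2010).

[22] M. G. Crandall, H. Ishii and P.-L. Lions, Bull. Amer. Math. Soc. **27**, 1 (1992).

[23] T. H. Berlin and M. Kac, Phys. Rev. **86**, 821 (1952); T. Vojta, Phys. Rev. B **53**, 710 (1996).
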